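# Euclidean Distance Completion with Gradient Descent and One Extra Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to recover $n$ points in $\mathbb R^r$ from some of their distances is to minimize the s-stress, a nonconvex quartic in the coordinates. This loss can have spurious local minima even when every distance is known, and it has been conjectured that they disappear when the points may move in $\mathbb R^{r+1}$. We prove this conjecture for every point cloud. We then show that, for incoherent clouds, the conclusion still holds when only $O(n\log n)$ randomly chosen distances are observed, which is the optimal order. Consequently, gradient descent from a random initialization recovers the cloud with no spectral step, projection or regularizer. Under bounded noise, every second-order critical point satisfies an error bound that does not depend on the number of extra dimensions.

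## 1 Introduction

Placing objects in a low-dimensional space so that their distances match given measurements is the common task of multidimensional scaling, sensor network localization and molecular conformation. Often only a small fraction of the distances is measured, and the task is then called Euclidean distance completion.

Semidefinite programming recovers an incoherent cloud from a nearly linear number of random distances [1], but it works with an $n\times n$ variable. A cheaper approach, going back to [2], treats the coordinates as unknowns and fits the squared distances by least squares. This loss is called the *s-stress*. Existing guarantees for nonconvex methods with sparse data are local, or they use a spectral initialization with a specially designed iteration [3, 4, 5].

A global guarantee faces a real obstacle: in the true dimension $r$, the s-stress can have spurious local minima even with complete data [6, 7]. Experiments suggest that they vanish when the search dimension $k$ is $r+1$, and this has been conjectured for complete data [7, 8]. We study the following question.

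> *Does one extra dimension allow gradient descent (GD) to recover a point cloud from a random start, even when almost all distances are missing?*

We show that it does. With complete data and $k\ge r+1$, every second-order critical point is a global minimizer, with no assumption on the cloud. For an incoherent cloud, the same holds with $O(n\log n)$ random distances. To our knowledge, this is the first global guarantee for the unmodified s-stress on a sparse random graph in bounded search dimension.

**Related Works** The closest results concern complete data. Criscitiello, McRae, Rebjock and Boumal [7] proved that the landscape is benign for $k$ of order $\sqrt{rn}$, and for $k$ of order $r+\log n$ when the cloud is random and isotropic. The best bound we know for arbitrary clouds is $k\ge 2(r+1)$, due to Criscitiello [8]. For ordinary matrix completion, benign landscapes are known after adding a penalty on large rows [9, 10]. The s-stress lacks the near-isometry behind those proofs, even with complete data. We use two tools from that literature: the control of sampling error through the spectral gap of the observation graph [10, 11], and an alignment calculation from [12].

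**Notations** We write $|\cdot|$ for the Euclidean norm. The symbol $\mathsf E_j$ is the average over $j\in[n]$, and $\mathsf E$ averages over all point indices present. Neither refers to the random sampling. A *field* $V=(v_i)_{i\in[n]}$ assigns a scalar or a vector to each point. We set $\langle U,V\rangle=\mathsf E\,u_i\cdot v_i$ and $\|V\|^2=\langle V,V\rangle$, and take gradients in this inner product. Positive and negative parts are $t_+,t_-\ge0$. The symbols $c$, $C$, $\lesssim$ and $O(\cdot)$ involve absolute constants, and $\lesssim_m$ allows dependence on $m$.

## 2 Problem Formulation

Let $y_1,\dots,y_n\in\mathbb R^r$ affinely span $\mathbb R^r$. After translating and scaling, $\mathsf E y_i=0$ and $\max_i|y_i|=1$. Define
$$\Sigma=\mathsf E\,y_iy_i^\top,\qquad \nu=1/\lambda_{\min}(\Sigma).$$
The parameter $\nu\ge r$ combines dimension, incoherence and conditioning. It is $O(r)$ for points spread evenly over a ball or a cube.

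Each pair $i<j$ is observed independently with probability $p$, and the observation is $|y_i-y_j|^2+\xi_{ij}$. The noise variables are independent of each other and of the sampling, have mean zero, and satisfy $|\xi_{ij}|\le\sigma\le1$. Let $W_{ij}=1/p$ for observed pairs and $W_{ij}=0$ for the others. Extend $W$ and $\xi$ symmetrically, with $W_{ii}=1$ and $\xi_{ii}=0$.

For a configuration $X=(x_i)$ in $\mathbb R^k$, put $\rho_{ij}=|x_i-x_j|^2-|y_i-y_j|^2$. The observed s-stress and its complete, noiseless counterpart are
$$f(X)=\tfrac18\mathsf E\,W_{ij}(\rho_{ij}-\xi_{ij})^2,\qquad F(X)=\tfrac18\mathsf E\,\rho_{ij}^2 .$$
Thus $F$ measures the error on all pairs, and $F(X)=0$ exactly when $X$ is congruent to $Y=(y_i)$. GD is the iteration
$$X^{(t+1)}=X^{(t)}-\eta\nabla f(X^{(t)}),\qquad \nabla_if=\mathsf E_jW_{ij}(\rho_{ij}-\xi_{ij})(x_i-x_j). \tag{1}$$

For a symmetric array $A$, let
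$$S_A(U,V)=\tfrac12\mathsf E\,A_{ij}(u_i-u_j)\cdot(v_i-v_j),\qquad S_A(V)=S_A(V,V).$$
Products of arrays in a subscript are entrywise. With $\tilde S=S_{W(\rho-\xi)}$, the gradient and Hessian of $f$ are
$$\langle\nabla f,V\rangle=\tilde S(X,V),\qquad H_f(V)=\tilde S(V)+\mathsf E\,W_{ij}\big((x_i-x_j)\cdot(v_i-v_j)\big)^2. \tag{2}$$

We call $X$ **$\tau$-critical** if $\max_i|\nabla_if|\le\tau$ and $H_f(V)\ge-\tau\|V\|^2$ for all $V$. The $0$-critical points are the second-order critical points, which include all local minimizers. Both losses are invariant under rigid motions, so we always center such a point: $\mathsf E x_i=0$.

## 3 Main Results

The first theorem concerns complete data.

**Theorem 3.1.** *Let $y_1,\dots,y_n\in\mathbb R^r$ be arbitrary and let $k\ge r+1$. Every second-order critical point of $F$ satisfies $F(X)=0$.*

The second allows sparse and noisy data.

**Theorem 3.2.** *There is an absolute constant $C_0$ with the following property. Suppose that*
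$$np\ \ge\ C_0\,\nu\log n+(2\nu)^{C_0}(1+\sigma^2\log n). \tag{3}$$
*Then, with probability at least $1-n^{-2}$, for all $k\ge r+1$ and $0\le\tau\le(2\nu)^{-C_0}$, every $\tau$-critical point of $f$ satisfies*
$$F(X)\ \lesssim\ \nu\tau+\frac{\nu^2\sigma^2\log n}{np}. \tag{4}$$
*In particular, when $\sigma=0$, every second-order critical point is congruent to $Y$.*

**Corollary 3.3.** *Assume (3) and $k\ge r+1$. Draw the points $x_i^{(0)}$ independently and uniformly from a ball of any radius $\beta\in(0,1]$ in $\mathbb R^k$, and let $0<\eta\le c/n$. With probability at least $1-n^{-2}$, the iteration (1) converges to a point satisfying (4) with $\tau=0$.*

**Search Dimension** The condition $k\ge r+1$ cannot be weakened in Theorem 3.1, by the examples of [6, 7]. Repeating every point of such an example equally often preserves $\nu$ and second-order criticality. Hence it cannot be weakened in Theorem 3.2 either, even at $p=1$.

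**Sample Complexity** For fixed $\nu$, large $n$ and no noise, (3) asks for $O(\nu n\log n)$ distances. This is optimal up to an absolute constant. Indeed, place $n/\nu$ points evenly at $\pm1\in\mathbb R$ and the rest at $0$. If $np\le\frac12\nu\log n$, then with high probability some outer point has no observed distance to another outer point. Changing its sign changes no observation.

**Convergence Time** Corollary 3.3 gives no rate. However, if GD is supplemented by steps along directions of negative curvature, it reaches a $\tau$-critical point in $O(n^2/\tau^3)$ steps (Appendix C). Theorem 3.2 therefore also gives a polynomial-time guarantee.

**Implicit Regularization** The theorems cover all configurations, including those with a few very distant points. No penalty is needed to exclude these, because stationarity already forces light tails (Lemma 4.3).

## 4 Fully Observed Case and Proof Sketch

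For a centered configuration $X$, define
$$a_i=|x_i|^2-|y_i|^2,\qquad t_i=\mathsf E_j\rho_{ij},\qquad \Gamma=\mathsf E\,x_ix_i^\top,\qquad B=\mathsf E\,y_ix_i^\top .$$
Let $\lambda_1\le\dots\le\lambda_k$ be the eigenvalues of $\Gamma$, with orthonormal eigenvectors $u_1,\dots,u_k$. Let $G$ and $M$ be the $n\times n$ matrices with entries $x_i\cdot x_j/n$ and $y_i\cdot y_j/n$. Write $S=S_\rho$. Since
$$\rho_{ij}=a_i+a_j-2x_i\cdot x_j+2y_i\cdot y_j, \tag{5}$$
direct expansion gives
$$4F=S(X)-S(Y)=\mathsf E a_i^2+(\mathsf E a_i)^2+2\|G-M\|_{\rm F}^2, \tag{6}$$
and, for every scalar field $g$ of mean zero,
$$S(g)=\mathsf E\,t_ig_i^2+2|\mathsf E g_ix_i|^2-2|\mathsf E g_iy_i|^2 . \tag{7}$$

Put $K_{ij}=\rho_{ij}I+2(x_i-x_j)(x_i-x_j)^\top$. The Hessian of $F$, as a bilinear form, is
$$H(U,V)=\mathsf E\,u_i^\top K_iv_i-\mathsf E\,u_i^\top K_{ij}v_j,\qquad K_i=\mathsf E_jK_{ij}=t_iI+2\Gamma+2x_ix_i^\top \tag{8}$$
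for arbitrary fields $U,V$. We write $H(V)=H(V,V)$.

**Lemma 4.1.** *Suppose that $k\ge r+1$ and $\lambda_1>0$. Let $\Pi$ be the positive part of the symmetric matrix $\lambda_2I-G$. Then $2\operatorname{tr}(\Pi M)\le\|G-M\|_{\rm F}^2\le 2F$.*

*Proof.* The matrix $G+\Pi$ is obtained by raising to $\lambda_2$ every eigenvalue of $G$ below $\lambda_2$. Since $k\ge r+1$, its $r$ largest eigenvalues are those of $G$. As $M\succeq0$ has rank $r$, von Neumann's trace inequality gives $2\operatorname{tr}((G+\Pi)M)\le\|G\|_{\rm F}^2+\|M\|_{\rm F}^2$. Subtract $2\operatorname{tr}(GM)$ and use (6). ∎

Here is the idea behind Theorem 3.1. Move a single point $x_i$ in a direction of $\operatorname{span}(u_1,u_2)$ orthogonal to $x_i$. By (8), second-order criticality forces $t_i\ge-2\lambda_2$. First-order criticality lets us subtract coordinates of $X$ from $g$ without changing $S(g)$. If $B$ maps $u_1^\perp$ onto $\mathbb R^r$, we can remove the last term of (7) in this way and obtain $S(g)\ge-2\langle g,\Pi g\rangle$. Then $4F=-S(Y)\le2F$ by Lemma 4.1, so $F=0$. The remaining cases are handled by rotating the points through individual angles in a plane.

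For sparse data we use three properties of the observations.

* **(G1)** $\|W-\mathbf 1\mathbf 1^\top\|_{\rm op}\le\varepsilon n$.
* **(G2)** For every $i$ and every affine function $\ell:\mathbb R^r\to\mathbb R$,
$$\tfrac78\mathsf E_j\ell(y_j)^2\le\mathsf E_jW_{ij}\ell(y_j)^2\le\tfrac98\mathsf E_j\ell(y_j)^2.$$
* **(G3)** $|\xi_{ij}|\le1$, and $|S_{W\xi}(U,V)|\le\chi\|U\|\|V\|$ for all $U,V$.

**Lemma 4.2.** *If $np\ge C\nu\log n$, then with probability at least $1-n^{-2}$, (G1)–(G3) hold with $\varepsilon\lesssim(np)^{-1/2}$ and $\chi\lesssim\sigma\sqrt{\log n/(np)}$.*

**Lemma 4.3.** *Assume (G1)–(G3) with $\varepsilon\le1/4$. Let $X$ be centered with $\max_i|\nabla_if|\le1$, and put $h_i=(|x_i|-2)_+$. For every integer $m\ge1$, we have $\mathsf E h_i^m\lesssim_m\mathsf E h_i\lesssim1$.*

These lemmas are proved in Appendices A and B. The rest of the landscape analysis is deterministic.

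Applying (G1) coordinatewise shows that fields $\varphi,\psi$ with values in any Euclidean space satisfy
$$\big|\mathsf E(W_{ij}-1)\,\varphi_i\cdot\psi_j\big|\le\varepsilon\|\varphi\|\|\psi\|. \tag{9}$$
By (5), the array $\rho_{ij}$ has the form $\varphi_i\cdot\psi_j$ with $|\varphi_i|,|\psi_i|\lesssim(1+|x_i|)^2$. The arrays $(x_i-x_j)\cdot(v_i-v_j)$ and $|v_i-v_j|^2$ have this form with factors bounded by $C(1+|x_i|+|v_i|)^2$. Products of such arrays factor through tensor products, and the norms of the factors multiply. None of these bounds depends on $k$.

Step I shows that an approximate second-order critical point has small error. Step II improves this to (4).

## 5 Step I: Finding the Shape

**Proposition 5.1.** *For every $a>0$ there is $b>0$, depending only on $a$, such that the following holds. If $k\ge r+1$, (G1)–(G3) hold, $X$ is $\tau$-critical and $\varepsilon,\chi,\tau\le(2\nu)^{-b}$, then $F(X)\le(2\nu)^{-a}$.*

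**Proof of Theorem 3.1** If all $y_i$ coincide, then $4F=\langle\nabla F,X\rangle=0$. Otherwise, replace $r$ by the affine dimension of the cloud and normalize as in Section 2. Apply Proposition 5.1 with $W\equiv1$, $\xi=0$ and $\varepsilon=\chi=\tau=0$, and let $a\to\infty$. ∎

**Proof of Proposition 5.1** Suppose that the statement fails for some $a$, and take a counterexample for each $b=2,3,\dots$. All parameters, including $n,r,k,\nu$, may vary along this sequence. We use the following terms.

* A quantity is *moderate* if its absolute value is at most $(2\nu)^{m}$ for some fixed $m$.
* It is *negligible*, written $\approx0$, if for every fixed $m$ its absolute value is eventually at most $(2\nu)^{-m}$. We write $s\gtrapprox s'$ if $(s-s')_-$ is negligible.
* A field is *tame* if $|v_i|\le\Lambda(1+|x_i|)^m$, with $\Lambda$ moderate and $m$ fixed.

Negligible quantities stay negligible under fixed roots and under multiplication by moderate ones. Every nonnegative quantity has a subsequence on which it is negligible or has a moderate reciprocal. It suffices to show that $F\approx0$ along a subsequence. For Theorem 3.1 alone, one may read "negligible" as "zero".

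*(a) Criticality for $F$.* By Lemma 4.3, every fixed moment of a tame field is moderate. Hence (2), (9) and (G3) give
$$S(X,V)\approx0,\qquad H(V)\gtrapprox0\qquad\text{for all tame }V. \tag{10}$$
These bounds are uniform over fields with a common tameness bound. Taking $v_i=g_iw$ shows that $S(w\cdot x,g)\approx0$ for tame scalar $g$ and moderate $|w|$, where $w\cdot x$ denotes the field $(w\cdot x_i)$.

Multiply the $v_i$ by independent random signs and average. Since $K_{ii}=0$, the second term of (8) disappears, and
$$\mathsf E\,v_i^\top K_iv_i\gtrapprox0\qquad\text{for all tame }V. \tag{11}$$

Put $D_i=t_i+2\lambda_2$. Choose a unit vector $v_i\in\operatorname{span}(u_1,u_2)$ orthogonal to $x_i$. Then $v_i^\top K_iv_i\le D_i$. Applying (11) to the field $g_i\mathbf 1\{D_i<0\}v_i$ yields
$$\mathsf E(D_i)_-\,g_i^2\approx0\qquad\text{for all tame scalar }g. \tag{12}$$
Finally, (6) and (10) give
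$$4F\approx-S(Y). \tag{13}$$

*(b) The case $\lambda_1\approx0$.* For each coordinate $g$ of $Y$, we have $|g_i|\le1$, and therefore $H(gu_1)\le S(g)+8\lambda_1$. Thus $S(g)\gtrapprox0$. Summing over the $r\le\nu$ coordinates and using (13) gives $F\approx0$.

We may now assume that $1/\lambda_1$ is moderate. Passing to a subsequence, we are in one of two cases.

* **Case A:** $1/(\lambda_2-\lambda_1)$ is moderate. Set $L=u_1^\perp$.
* **Case B:** $\lambda_2-\lambda_1\approx0$. Set $L=\mathbb R^k$.

In both cases $\dim L\ge r$. Let $s$ be the $r$th largest singular value of $B$ restricted to $L$. Along a further subsequence, either $1/s$ is moderate or $s\approx0$.

*(c) The case where $1/s$ is moderate.* Let $g$ be a coordinate of $Y$. Choose $w\in L$ of moderate norm with $Bw=\mathsf E g_iy_i$, and put $g'=g-w\cdot x$. This field is tame and centered, and $\mathsf E g_i'y_i=0$. By (10), (7) and (12),
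$$S(g)\approx S(g')=\mathsf E\,t_i(g_i')^2+2\langle g',Gg'\rangle\gtrapprox-2\langle g',(\lambda_2I-G)g'\rangle\ge-2\langle g',\Pi g'\rangle .$$
Each field $u_l\cdot x$ is an eigenvector of $G$ with eigenvalue $\lambda_l$. Hence
$$\Pi(w\cdot x)=(\lambda_2-\lambda_1)(w\cdot u_1)(u_1\cdot x),$$
which has negligible norm in both cases. It follows that $S(g)\gtrapprox-2\langle g,\Pi g\rangle$. Summing over the coordinates of $Y$ and applying Lemma 4.1 gives $S(Y)\gtrapprox-2\operatorname{tr}(\Pi M)\ge-2F$. By (13), $F\approx0$.

*(d) The case $s\approx0$ is impossible.* There is a subspace $L_0\subseteq L$ of dimension $\dim L-r+1$ on which $B$ has negligible norm. Let $w\in L_0$ be a unit vector. By (10) and (7),
$$0\approx S(w\cdot x)\approx\mathsf E\,D_i(w\cdot x_i)^2+2\sum_{l=1}^k\lambda_l(\lambda_l-\lambda_2)(w\cdot u_l)^2 .$$
The first term is $\gtrapprox0$ by (12). In the sum, the term $l=1$ is negligible and the others are nonnegative. So both the first term and the sum are negligible. Since $1/\lambda_1$ is moderate, we obtain, uniformly in $w$ and for every fixed $m$,
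$$w^\top\Gamma w\approx\lambda_2,\qquad \mathsf E\,|D_i|(w\cdot x_i)^2(1+|x_i|)^m\approx0. \tag{14}$$
For $m=0$ the second claim follows from (12). For larger $m$ it follows by Cauchy–Schwarz, because $D$ is tame.

In **Case A**, $\dim L_0\ge1$. Take a unit vector $w\in L_0$, and put $q_i=w\cdot x_i$ and $q_i'=u_1\cdot x_i$. The vector $v_i=q_i(q_i'w-q_iu_1)$ is orthogonal to $x_i$, so
$$v_i^\top K_iv_i=q_i^2\Big[D_i\big(q_i^2+(q_i')^2\big)+2(w^\top\Gamma w-\lambda_2)(q_i')^2-2(\lambda_2-\lambda_1)q_i^2\Big].$$
By (11) and (14), $(\lambda_2-\lambda_1)\mathsf E q_i^4\approx0$. This contradicts Case A, since $\mathsf E q_i^4\ge\lambda_1^2$.

In **Case B**, $\dim L_0\ge2$. Fix a plane in $L_0$. Let $z_i$ be the projection of $x_i$ onto it, and let $v_i$ be $z_i$ rotated by $90^\circ$ in that plane. Put $\theta_{ij}=v_i\cdot z_j=-\theta_{ji}$. Since $v_i\cdot x_i=0$, (14) gives
$$\mathsf E\,g_i^2\,v_i^\top K_iv_i\approx0\qquad\text{for all tame scalar }g. \tag{15}$$
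Consider the symmetric array
$$N_{ij}=v_i^\top K_{ij}v_j=\rho_{ij}\,z_i\cdot z_j+2\theta_{ij}^2,$$
acting by $(Ng)_i=\mathsf E_jN_{ij}g_j$. By (8) and (15), $H(gV)\approx-\langle g,Ng\rangle$ for tame $g$, where $gV=(g_iv_i)$.

We claim that $N$ has negligible operator norm. Its diagonal vanishes, so its trace is zero and its largest eigenvalue $\mu$ is nonnegative. Let $g$ be a corresponding eigenvector with $\|g\|=1$. The field $\mu g=Ng$ is tame by Cauchy–Schwarz. Testing (10) on $\mu gV$ gives $\mu^3\approx0$.

Next, by (5), $N$ is the sum of the negative semidefinite array $-2(x_i\cdot x_j)(z_i\cdot z_j)$ and an array of rank at most $2(r+2)+3$. So $N$ has at most $2r+7$ positive eigenvalues. As its trace is zero, its norm is at most $(2r+7)\mu\approx0$. This proves the claim, and thus $H(gV)\approx0$ for all tame $g$.

Let $V'$ be any tame field. We have $H(gV+\zeta V')\gtrapprox0$ uniformly in $\zeta\in[-1,1]$, and $H(V')$ is moderate. Optimizing over $\zeta$ gives $H(gV,V')\approx0$. The same argument, using (11) and (15), gives $\mathsf E\,g_iv_i^\top K_iv_i'\approx0$. Subtracting,
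$$\mathsf E\,g_i\,v_i^\top K_{ij}v_j'\approx0\qquad\text{for all tame }g,V'.$$
In coordinates of the plane, $\theta_{ij}z_i$ is a sum of four terms of the form $g_iv_j'$. Therefore
$$0\approx\mathsf E\,\theta_{ij}\,v_i^\top K_{ij}z_i=-2\,\mathsf E\,\theta_{ij}^2\,z_i\cdot(z_i-z_j)=-\mathsf E\,\theta_{ij}^2|z_i-z_j|^2,$$
where the last step symmetrizes in $i$ and $j$. Since $|\theta_{ij}|\le|z_i||z_i-z_j|$, Cauchy–Schwarz gives $\mathsf E\theta_{ij}^2\approx0$. But $\mathsf E\theta_{ij}^2$ is twice the determinant of the $2\times2$ covariance of the $z_i$, so it is at least $2\lambda_1^2$. This contradiction completes the proof. ∎

## 6 Step II: Removing the Remaining Error

A small value of $F$ still permits a few points to be badly misplaced. We now show that they cannot sustain a spurious critical point.

**Proposition 6.1.** *Suppose that $k\ge r+1$, (G1)–(G3) hold and $X$ is $\tau$-critical. If $\varepsilon,\tau,F(X)\le c\nu^{-7}$ for a sufficiently small absolute constant $c$, then $F(X)\lesssim\nu\tau+\nu^2\chi^2$.*

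**Proof of Theorem 3.2** Choose an absolute constant $a$ with $(2\nu)^{-a}\le c\nu^{-7}$ for all $\nu\ge1$, and take $b\ge a$ from Proposition 5.1. If $C_0$ is large enough, Lemma 4.2 and (3) give $\varepsilon,\chi,\tau\le(2\nu)^{-b}$. Apply Proposition 5.1 and then Proposition 6.1. ∎

**Proof of Proposition 6.1** We may assume $\varepsilon>0$. Let $\bar y_i=(y_i,0)\in\mathbb R^k$. By the polar decomposition, we can apply an orthogonal map to $X$ so that $\mathsf E\,x_i\bar y_i^\top$ is symmetric and positive semidefinite. Write
$$\delta_i=x_i-\bar y_i=(\Delta_i,z_i)\in\mathbb R^r\times\mathbb R^{k-r},\qquad e_i=|\Delta_i|+|\delta_i|^2,\qquad\mathcal E=\mathsf E e_i^2 .$$
We bound $\mathsf E W_{ij}\rho_{ij}^2$ from below and from above in terms of $\mathcal E$.

*(a) Lower bound.* By (5),
$$\rho_{ij}=\alpha_{ij}+\alpha_{ji}-2\delta_i\cdot\delta_j,\qquad\alpha_{ij}=a_i-2\Delta_i\cdot y_j .$$
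Let $P=\mathsf E\delta_i\delta_i^\top$, $Q=\mathsf E\delta_i\bar y_i^\top$ and $\bar\Sigma=\mathsf E\bar y_i\bar y_i^\top$. Then $Q$ is symmetric and $\bar\Sigma+Q\succeq0$. As in [12],
$$\begin{aligned}\|G-M\|_{\rm F}^2&=\operatorname{tr}\big(2P\bar\Sigma+2Q^2+4PQ+P^2\big)\\&\ge\operatorname{tr}\big(\tfrac12P\bar\Sigma+2Q^2+\tfrac52PQ+P^2\big)\ge\tfrac12\operatorname{tr}(P\bar\Sigma).\end{aligned}$$
Since $\mathsf E\alpha_{ij}^2=\mathsf E a_i^2+4\operatorname{tr}(P\bar\Sigma)$, (6) gives $\mathsf E\rho_{ij}^2\ge\frac12\mathsf E\alpha_{ij}^2$. Also, $a_i=2y_i\cdot\Delta_i+|\delta_i|^2$ and $\operatorname{tr}(P\bar\Sigma)\ge\|\Delta\|^2/\nu$. Together with $|\rho_{ij}|\lesssim e_i+e_j$, these facts give
$$F\lesssim\mathcal E\lesssim\nu\,\mathsf E\alpha_{ij}^2\lesssim\nu F. \tag{16}$$
In particular, $\mathcal E\lesssim c\nu^{-6}$.

Expand $\rho_{ij}^2$ and compare the weighted and unweighted averages term by term.

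* Since $\alpha_{ij}$ is affine in $y_j$, (G2) shows that the two squares $\alpha_{ij}^2$ and $\alpha_{ji}^2$ together lose at most $\frac14\mathsf E\alpha_{ij}^2$.
* The arrays $\alpha_{ij}\alpha_{ji}$ and $(\delta_i\cdot\delta_j)^2$ have factors of size $O(e_i)$ and $O(e_j)$. By (9), their averages change by $O(\varepsilon\mathcal E)$.
* The array $\alpha_{ij}\,\delta_i\cdot\delta_j$ has factors of size $O(e_i^{3/2})$ and $O(e_j^{1/2})$. On vector fields, the operator $\psi\mapsto\mathsf E_j(W_{ij}-1)\psi_j$ has norm at most $\varepsilon$ in $L^2$ and at most $3$ in $L^\infty$. By Riesz–Thorin interpolation, its $L^4$ norm is $O(\sqrt\varepsilon)$. Hölder's inequality then bounds the change by $O(\sqrt\varepsilon\,\mathcal E)$. The transposed array is treated identically.

Consequently,
$$\mathsf E W_{ij}\rho_{ij}^2\ge\tfrac14\mathsf E\alpha_{ij}^2-C\sqrt\varepsilon\,\mathcal E\gtrsim\mathcal E/\nu. \tag{17}$$

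*(b) Distant points.* We have $h_i\le(|\delta_i|-1)_+\le e_i^2$, so Lemma 4.3 gives $\mathsf E h_i^m\lesssim_m\mathcal E$ for $m\ge1$. Define
$$\omega_i=1+h_i+\mathsf E_jW_{ij}h_j^4 .$$
Jensen's inequality and the bound $\mathsf E_jW_{ij}\le9/8$ give $\mathsf E(\omega_i-1)^m\lesssim_m\mathcal E$. Moreover, $|\Delta_i|\le3\omega_i$. Separating the points with $\omega_i\le2$ from the others, we obtain
$$\mathsf E\,\omega_i^m|\Delta_i|^2\lesssim_m\mathcal E. \tag{18}$$
The definition of $\omega_i$ also gives
$$\mathsf E_jW_{ij}(\rho_{ij}-\xi_{ij})^2\lesssim\omega_i^4. \tag{19}$$

*(c) Upper bound.* Start from the identity
$$\tfrac12\mathsf E W_{ij}\rho_{ij}^2=\big[\tilde S(X)-\tilde S(Y)\big]+\big[S_{W\xi}(X)-S_{W\xi}(Y)\big].$$
The second bracket equals $2S_{W\xi}(Y,\Delta)+S_{W\xi}(\delta)$, which is $O(\chi\sqrt{\mathcal E})$. The field $Y+\Delta$ consists of the first $r$ coordinates of $X$. Hence (2) and the gradient bound show that the first bracket is $-\tilde S(\Delta)+O(\tau)$.

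Put $\tilde t_i=\mathsf E_jW_{ij}(\rho_{ij}-\xi_{ij})$ and $\gamma_i=(\tilde t_i)_-$. Applying (G3) to the indicator of $i$ gives $|\mathsf E_jW_{ij}\xi_{ij}|\le\chi$. Expanding $\tilde S(\Delta)=S_{W\rho}(\Delta)-S_{W\xi}(\Delta)$, we find
$$\tfrac12\mathsf E W_{ij}\rho_{ij}^2\le\mathsf E\,\gamma_i|\Delta_i|^2+\mathsf E\,W_{ij}\rho_{ij}\,\Delta_i\cdot\Delta_j+O(\tau+\chi\sqrt{\mathcal E}). \tag{20}$$
In the middle term, replacing $W_{ij}$ by $1$ costs $O(\varepsilon\mathcal E)$, by (9) and (18). The resulting average is $O(\mathcal E^{3/2})$, by Cauchy–Schwarz and (16).

To bound the first term, put $b_i=\mathsf E_jW_{ij}|z_j|^2$. The last $k-r$ coordinates of $\nabla_if$ are $\tilde t_iz_i-\mathsf E_jW_{ij}(\rho_{ij}-\xi_{ij})z_j$. So (19) gives
$$\gamma_i\lesssim\omega_i^2,\qquad\gamma_i|z_i|\lesssim\omega_i^2\sqrt{b_i}+\tau .$$
Now test the Hessian by moving only point $i$, along coordinate $r+1$. This gives
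$$\gamma_i\le\tau+5|z_i|^2+4b_i .$$
Multiply by $\gamma_i^2$ and use the previous two bounds. The result is $\gamma_i^3\lesssim\omega_i^4(b_i+\tau)$.

Let $\mathcal B=\{i:b_i>\sqrt{\mathcal E}+\sqrt\varepsilon\}$. By (18), the points outside $\mathcal B$ contribute $O\big((\sqrt{\mathcal E}+\sqrt\varepsilon+\tau)^{1/3}\mathcal E\big)$ to $\mathsf E\gamma_i|\Delta_i|^2$.

We have $\mathsf E|z_i|^2\le\sqrt{\mathcal E}$, and (G1) gives $\mathsf E_i\big(b_i-\mathsf E_j|z_j|^2\big)^2\le\varepsilon^2\mathcal E$. Hence $|\mathcal B|/n\le\varepsilon\mathcal E$. The points in $\mathcal B$ therefore contribute at most
$$C(\varepsilon\mathcal E)^{1/2}\big(\mathsf E\,\omega_i^4|\Delta_i|^4\big)^{1/2}\lesssim\sqrt\varepsilon\,\mathcal E.$$

Combining these estimates with (17) and (20),
$$\mathcal E/\nu\lesssim\big(\sqrt{\mathcal E}+\sqrt\varepsilon+\tau\big)^{1/3}\mathcal E+\tau+\chi\sqrt{\mathcal E}.$$
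For small $c$, the first term on the right is absorbed into the left. Thus $\mathcal E\lesssim\nu\tau+\nu^2\chi^2$, and (16) finishes the proof. ∎

## 7 Discussion

One extra dimension removes every spurious second-order critical point of the complete s-stress. For incoherent clouds, it continues to do so with the optimal order of randomly sampled distances.

Three questions remain. First, we have no iteration bound for plain GD, and our step size is conservative. Second, the exponent $C_0$ comes from an argument by contradiction and has not been computed. It would be interesting to remove the additive term $(2\nu)^{C_0}$ from (3). Third, sensor networks usually reveal only short distances. Such observation graphs are poor expanders, so (G1) fails and a different argument is needed.

## A Spectral Bounds

**Proof of Lemma 4.2** When $np\ge\log n$, the adjacency matrix of $G(n,p)$ is within $C\sqrt{np}$ of its expectation in operator norm, with probability at least $1-n^{-4}$ [13, Theorem 5.2]. Dividing by $p$ gives (G1).

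For (G2), let $\hat y_j=(1,\Sigma^{-1/2}y_j)$. For fixed $i$, the matrix $\mathsf E_jW_{ij}\hat y_j\hat y_j^\top$ has expectation $I$. It is a sum of independent positive semidefinite matrices of norm at most $(1+\nu)/(np)$. By the matrix Chernoff inequality [14], its eigenvalues lie in $[7/8,9/8]$ except with probability $2(r+1)e^{-cnp/\nu}$. Take a union bound over $i$, using $r+1\le n$.

For (G3), we may take $\chi$ to be the operator norm of
$$\frac1n\sum_{i<j}W_{ij}\xi_{ij}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top,$$
where $\mathbf e_i$ are the standard basis vectors. The summands are independent and centered, with norm at most $2\sigma/(np)$. The sum of their second moments has norm at most $2\sigma^2/(np)$. The matrix Bernstein inequality [14] gives $\chi\lesssim\sigma\sqrt{\log n/(np)}$ with probability at least $1-n^{-4}$. ∎

## B Tails of Critical Points

**Proof of Lemma 4.3** By (G2) with $\ell=1$, we have $\frac78\le\mathsf E_jW_{ij}\le\frac98$. Together with (G1), this gives the Poincaré inequality
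$$\mathsf E\,W_{ij}|g_i-g_j|^2\ge\mathsf E|g_i|^2-|\mathsf E g_i|^2 \tag{B.1}$$
for every field $g$. Put $s_{ij}=|x_i-x_j|$, so that $\rho_{ij}-\xi_{ij}\ge s_{ij}^2-5$. Since $s^4-5s^2\ge s^2-9$,
$$2\|X\|\ge2\langle\nabla f,X\rangle\ge\mathsf E\,W_{ij}(s_{ij}^2-9)\ge\|X\|^2-11 .$$
Hence $\mathsf E h_i\le\|X\|\le5$.

For the higher moments we use a Moser-type iteration. Let $v_i=h_i^mx_i/|x_i|$, with $v_i=0$ when $h_i=0$, and put $\pi_{ij}=(x_i-x_j)\cdot(v_i-v_j)$. Then
$$\pi_{ij}\ge(h_i^m-h_j^m)(|x_i|-|x_j|)\ge(h_i^m-h_j^m)(h_i-h_j)\ge\frac{4m}{(m+1)^2}\Big(h_i^{(m+1)/2}-h_j^{(m+1)/2}\Big)^2 .$$
The last step is Cauchy–Schwarz for the integral of $t^{(m-1)/2}$ between $h_j$ and $h_i$.

If $s_{ij}>3$, then $\rho_{ij}-\xi_{ij}\ge1$. Otherwise $\rho_{ij}-\xi_{ij}\ge-5$ and $\pi_{ij}\le3(h_i^m+h_j^m)$. Therefore
$$\mathsf E\,W_{ij}\pi_{ij}\le2\langle\nabla f,V\rangle+18\,\mathsf E\,W_{ij}(h_i^m+h_j^m)\lesssim\mathsf E h_i^m .$$
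Apply (B.1) to $h^{(m+1)/2}$. Since $\big(\mathsf E h_i^{(m+1)/2}\big)^2\le\mathsf E h_i^m\cdot\mathsf E h_i$, we obtain $\mathsf E h_i^{m+1}\lesssim_m\mathsf E h_i^m$. Induction on $m$ completes the proof. ∎

## C Convergence of Gradient Descent

**Proof of Corollary 3.3** Work on the event of Lemma 4.2. At the initial point, $|\rho_{ij}-\xi_{ij}|\le5$, so $X^{(0)}$ lies in the open set $\mathcal X=\{f<4\}$.

On $\mathcal X$, every observed pair satisfies $|\rho_{ij}-\xi_{ij}|\le4n$, and thus $|x_i-x_j|\le3\sqrt n$. It follows that $|\nabla_if|\lesssim n^{3/2}$. For $\eta\le c/n$, observed pairs stay within distance $4\sqrt n$ along the whole of a gradient step. By (2), the Hessian has norm $O(n)$ there. For small $c$, the GD map therefore has an invertible Jacobian on $\mathcal X$, maps $\mathcal X$ into itself, and satisfies
$$f(X^{(t)})-f(X^{(t+1)})\ge\tfrac\eta2\|\nabla f(X^{(t)})\|^2=\tfrac12\|\nabla f(X^{(t)})\|\,\|X^{(t+1)}-X^{(t)}\|. \tag{C.1}$$

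GD preserves the centroid, so the iterates are bounded by (B.1). A bounded sequence satisfying (C.1) for an analytic function converges to a single point [15]. This limit lies in $\mathcal X$ and is critical.

For a $C^1$ self-map of an open set with everywhere invertible Jacobian, the initial points that converge to a fixed point having a Jacobian eigenvalue of modulus greater than one form a null set [16]. A negative Hessian eigenvalue produces such a Jacobian eigenvalue. Since $X^{(0)}$ has a density, the limit is almost surely $0$-critical, and Theorem 3.2 applies. ∎

**Negative Curvature Steps** Take $\eta=c/n$ and $0<\tau\le1$, and suppose that $X\in\mathcal X$ is not $\tau$-critical. If $\max_i|\nabla_if|>\tau$, then by (C.1) a gradient step lowers $f$ by $\Omega(\tau^2/n^2)$.

Otherwise there is a field $V$ with $\|V\|=1$, $H_f(V)<-\tau$ and $\langle\nabla f,V\rangle\le0$. Since $|v_i|\le\sqrt n$, the third derivative of $\zeta\mapsto f(X+\zeta V)$ is $O(n)$ on $[0,1]$. The step $\zeta=c\tau/n$ thus lowers $f$ by $\Omega(\tau^3/n^2)$. As $0\le f<4$ throughout, a $\tau$-critical point is reached after $O(n^2/\tau^3)$ steps.
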